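# Rapid Boundary Stabilization of One-Dimensional Vlasov–Fokker–Planck Equations, Uniformly in the Knudsen Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Vlasov–Fokker–Planck equation on an interval in the diffusive scaling, with a bounded measurable time-independent external field and an optional Poisson coupling of either sign. We prove that every steady state that is bounded in a Maxwellian-weighted norm can be stabilized at any prescribed exponential rate. The feedback is a finite-dimensional dynamic controller which injects and measures particles at one wall. With Poisson coupling it also sets the voltage and reads the field at that wall. The result is global for the linear equation and local for the nonlinear one. The constants do not depend on the Knudsen number $\epsilon\in(0,1]$, and finitely many controllers cover all Knudsen numbers and all fields and steady states of a given size. For small $\epsilon$ the controller can be designed on the drift–diffusion limit. Large data are handled by a short open-loop phase, during which the inflow at the second wall is shut off. The main tool is a Carleman estimate for the stationary kinetic operator which absorbs merely bounded fields.

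## 1. Introduction.

We study boundary feedback for the Vlasov–Fokker–Planck (VFP) equation. The question, raised by Herty, Jin and Zhu [16], is whether a law that uses only boundary data can damp perturbations of a steady state in a way that does not degenerate as the Knudsen number $\epsilon$ tends to zero. In that limit the equation becomes a drift–diffusion equation [21]. Following the theory of hyperbolic balance laws [5], the authors of [16] couple incoming and outgoing particles by a static $2\times2$ matrix. They treat the linear equation with a small smooth field, and their decay rate is limited by coercivity and Poincaré constants. As $\epsilon\to0$ their conditions leave only the periodic coupling, and they ask whether other stabilization results are possible.

Hypocoercivity provides decay estimates in bounded domains [8, 10], and estimates uniform in the diffusion limit for the Vlasov–Poisson–Fokker–Planck system near equilibrium [1, 15]. These describe the natural relaxation of a stable state. The null controllability results [7, 18] use interior controls and allow at most a linear force. They rest on Fourier analysis or on the quadratic structure of the operator. The boundary observability result [23] uses Fourier series in a periodic variable. Closest to the present work, Breiten and Kunisch [9] accelerate the kinetic Fokker–Planck equation on the whole space by controlling the potential. They use the Hautus test, whose validity is a hypothesis on the shape of the control.

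Here we give the boundary law a finite-dimensional memory. In one space dimension, and for time-independent external fields, this removes the restrictions on the size and smoothness of the field and on the decay rate, for all Knudsen numbers. It also stabilizes the nonlinear system locally around steady states that may be unstable or carry a current.

The central difficulty is to exclude eigenfunctions that are invisible from the wall. The wall is a characteristic surface, the equation is parabolic in opposite directions for $v>0$ and $v<0$, and the field is only bounded. We resolve this with a Carleman estimate, Theorem 2.6, which appears to be new. It starts from a convexity argument in the manner of Agmon and Nirenberg [2], in the scalar product used for half-range problems in [6]. That argument alone does not absorb the field. The missing gain comes from an identity for the Hermite coefficients. The reduction of stabilization to unique continuation, and the construction of finite-dimensional compensators, follow known ideas [3, 17, 22]. The open-loop phase is an instance of Coron's return method [12]; compare [11, 13].

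Section 2 states the problem and the results. Section 3 contains the proofs and begins with an outline.

**Gallery of Notations 1.1.** Let $\Omega=(0,1)\times\mathbb R$. Its incoming and outgoing boundaries are
$$\Gamma_-=\{x=0,v>0\}\cup\{x=1,v<0\},\qquad \Gamma_+=\{x=0,v<0\}\cup\{x=1,v>0\}.$$
We write $(\cdot,\cdot)$ and $|\cdot|_0$ for the scalar product and norm of $L^2(\mathbb R_v)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for those of $L^2(\Omega)$ or $L^2(0,1)$. Pairings are extended bilinearly to dual spaces and to complex functions. Also $|g|_+^2=\int_{\Gamma_+}|v||g|^2dv$.

Let $M=(2\pi)^{-1/2}e^{-v^2/2}$ and
$$a=\partial_v+\tfrac v2,\qquad a^*=-\partial_v+\tfrac v2,\qquad L=1+a^*a,$$
so that $v=a+a^*$. The orthonormal Hermite functions satisfy $\eta_0=\sqrt M$, $a^*\eta_n=\sqrt{n+1}\,\eta_{n+1}$ and $a\eta_n=\sqrt n\,\eta_{n-1}$. For $w=\sum w_n\eta_n$ put
$$|w|_{\pm1}^2=\sum_{n\ge0}(n+1)^{\pm1}|w_n|^2 .$$
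These norms define a space $V$, compactly embedded in $L^2(\mathbb R)$, and its dual $V'$. Both $a$ and $a^*$ have norm at most one from $V$ to $L^2$ and from $L^2$ to $V'$. We set $\mathcal V=L^2(0,1;V)$ and
$$W(0,l)=\{h\in L^2(0,l;V):\ v\partial_xh\in L^2(0,l;V')\},\qquad W=W(0,1).$$

We use the one-dimensional trace theorem, due to Baouendi and Grisvard [4]; see [19, Theorem 1.1(vi)] for the Gaussian setting. Smooth functions are dense in $W(0,l)$, and the traces at $x=0$ and $x=l$ extend continuously from $W(0,l)$ to $L^2(\mathbb R,|v|dv)$. Consequently
$$\int_0^l\big[(v\partial_xh,\psi)+(h,v\partial_x\psi)\big]dx=\Big[\int_{\mathbb R}vh\psi\,dv\Big]_{x=0}^{x=l},\qquad h,\psi\in W(0,l).\tag{1.1}$$

The field-free operator, its formal transpose, the density and the current are
$$P_\epsilon=\frac v\epsilon\partial_x+\frac{a^*a}{\epsilon^2},\qquad P_\epsilon^\dagger=-\frac v\epsilon\partial_x+\frac{a^*a}{\epsilon^2},\qquad\sigma_h=(h,\eta_0),\qquad j_h=\frac{(h,\eta_1)}\epsilon.$$
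The primitive with zero mean and its transpose are
$$\mathcal E[\sigma](x)=\int_0^x\sigma-\int_0^1(1-x')\sigma(x')\,dx',\qquad \mathcal E^\dagger[q](x)=x\int_0^1q-\int_0^xq.\tag{1.2}$$
Note that $\|\mathcal E[\sigma]\|_{L^\infty}\le\|\sigma\|$. Finally, let $b_i=(\tanh v)^{i-1}\sqrt M$ for $i\ge1$. By the Weierstrass theorem, the $b_i$ span a dense subspace of $L^2(|v|dv)$ on each half-line.

## 2. The VFP equation with feedback and the main results.

### 2.1. Definition of the problem.

Fix $\beta\in\mathbb R$ and consider on $\Omega$
$$\epsilon\partial_tf+v\partial_xf-E\partial_vf=\frac1\epsilon\partial_v(\partial_vf+vf),\qquad E=E_0(x)+u_0(t)+\beta\,\mathcal E\Big[\int f\,dv\Big].\tag{2.1}$$
Here $E_0$ is the external field and $u_0$ is a voltage applied across the interval. For $\beta=0$ this is the linear VFP equation. For $\beta<0$ and $\beta>0$ it is the repulsive and the attractive Vlasov–Poisson–Fokker–Planck system.

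**Assumption 2.1.** Let $R>0$. We call $(\epsilon,E_0,f^*)$ *$R$-admissible* if $0<\epsilon\le1$, $\|E_0\|_{L^\infty}\le R$, and $f^*$ is a stationary solution of (2.1) with $u_0=0$ such that
$$h^*:=f^*/\sqrt M\in W,\qquad |h^*(x,\cdot)|_0\le R\quad\text{for a.e. }x.$$
We denote its total field by $E^*$. Then $\|E^*\|_{L^\infty}\le(1+|\beta|)R$.

The inflow is modified at $x=0$ only, through $m$ fixed profiles:
$$\begin{aligned}f(t,0,v)&=f^*(0,v)+\sum_{i=1}^mu_i(t)(\tanh v)^{i-1}M(v),&&v>0,\\ f(t,1,v)&=f^*(1,v),&&v<0.\end{aligned}\tag{2.2}$$
The measurements are taken at the same wall:
$$y_0=\mathcal E\Big[\int(f-f^*)dv\Big](0),\qquad y_i=\frac1\epsilon\int_{\mathbb R}v(\tanh v)^{i-1}(f-f^*)(t,0,v)\,dv,\quad1\le i\le m.\tag{2.3}$$
Thus $u_0+\beta y_0$ is the perturbation of the field at the wall, and $y_1$ is that of the current. *If $\beta=0$, the feedback uses neither $u_0$ nor $y_0$.* We then set $u_0=0$ and omit the index $0$ throughout.

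A *controller* consists of an integer $m$ and real matrices $K_1,\dots,K_4$. It produces $u=(u_i)$ from $y=(y_i)$ through a finite-dimensional state $z$:
$$\dot u=K_1z,\qquad\dot z=K_2u+K_3z+K_4y.\tag{2.4}$$

The perturbation $h=(f-f^*)/\sqrt M$ solves
$$\partial_th+P_\epsilon h+\frac1\epsilon a^*Q=0,\qquad Q=E^*h+eh^*+(e+\widetilde E)h,\qquad e=u_0+\beta\mathcal E[\sigma_h],\tag{2.5}$$
with $\widetilde E=0$. Its inflow is $\sum_{i\ge1}u_ib_i$ at $x=0$ and zero at $x=1$. When $f^*=0$, a nonzero $\widetilde E(t,x)$ represents an additional external field. The *linearized* system is obtained by dropping $(e+\widetilde E)h$. The state of the closed loop is
$$X=(h,u,z),\qquad\|X\|^2=\|h\|^2+|u|^2+|z|^2.$$
Solutions are understood in the energy class, as specified in Section 3.4.

**Definition 2.2.** A controller *stabilizes $f^*$ with constants $(\gamma,C,\delta)$* if every initial state with $\|X(0)\|\le\delta$ gives rise to a unique global solution and
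$$\|X(t)\|\le Ce^{-\gamma t}\|X(0)\|,\qquad t\ge0 .$$

For $m=1$, the macroscopic counterpart of the linearized system is
$$\begin{gathered}\partial_t\sigma+\partial_xj=0,\qquad j=-\partial_x\sigma-E^*\sigma-e\sigma^*,\qquad e=u_0+\beta\mathcal E[\sigma],\\ \sigma(t,0)=u_1,\quad\sigma(t,1)=0,\qquad y_0=\mathcal E[\sigma](0),\quad y_1=j(t,0),\end{gathered}\tag{2.6}$$
where $\sigma^*=\sigma_{h^*}$.

### 2.2. Theoretical results.

**Theorem 2.3 (Uniform rapid stabilization).** *Let $\beta\in\mathbb R$ and $R,\gamma>0$. There are a finite list of controllers and constants $C,\delta,\epsilon_0>0$, all depending only on $\beta,R,\gamma$, with the following property. For every $R$-admissible $(\epsilon,E_0,f^*)$, a controller from the list stabilizes $f^*$ with constants $(\gamma,C,\delta)$. Moreover:*

1. *If $\beta=0$, the decay estimate holds for initial states of any size.*
2. *If $\epsilon\le\epsilon_0$, the controller has $m=1$, so that only a Maxwellian is injected.*
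3. *If $f^*=0$, the conclusions persist when any field $\widetilde E(t,x)$ with $\|\widetilde E\|_{L^\infty}\le\delta$ is added to $E_0$.*

The next theorem shows that the feedback is asymptotic preserving.

**Theorem 2.4 (Design on the macroscopic limit).** *Let $(\epsilon,E_{0,\epsilon},f^*_\epsilon)$, $0<\epsilon\le1$, be $R$-admissible, with $E^*_\epsilon\rightharpoonup E^*$ and $h^*_\epsilon\rightharpoonup h^*$ weakly in $L^2$ as $\epsilon\to0$. Let $\alpha>\gamma>0$. There is a controller with $m=1$ for which the semigroup of (2.4), (2.6) has norm $O(e^{-\alpha t})$. For every such controller there are $C,\delta,\epsilon_0>0$ such that it stabilizes $f^*_\epsilon$ with constants $(\gamma,C,\delta)$ for all $\epsilon\le\epsilon_0$.*

A preliminary phase removes the smallness of the data. It requires only a bound on the initial state.

**Theorem 2.5 (Large data).** *Let $\beta,R,\gamma,C,\delta$ be as in Theorem 2.3, and let $R_0,T_0>0$. There are $T\in(0,T_0]$, $\chi\in C_c^\infty((0,1);[0,1])$ and $\xi\in C^\infty([0,T];[0,2])$, depending only on $\beta,R,\gamma,R_0,T_0$, such that the following holds for every $R$-admissible $(\epsilon,E_0,f^*)$. On $[0,T]$ impose*
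$$\begin{gathered}u_0=-\xi'-\epsilon^2\xi'',\qquad f(t,1,v)=0\quad(v<0),\\ f(t,0,v)=(\chi f^*)\big(2-\xi(t),\,v-\epsilon\xi'(t)\big)\quad(v>0),\end{gathered}\tag{2.7}$$
*where $\chi f^*$ is extended by zero. From time $T$ on, use the controller of Theorem 2.3, started from $u=0$, $z=0$. If $\|f(0)/\sqrt M\|\le R_0$, then the solution is global and*
$$\Big\|\frac{f(t)-f^*}{\sqrt M}\Big\|\le C\delta\,e^{-\gamma(t-T)},\qquad t\ge T.$$

In this theorem the voltage is used even if $\beta=0$. On $[0,T]$ the energy class is taken relative to the shifted Maxwellian $M(v-\epsilon\xi')$.

All three theorems rest on the following estimate.

**Theorem 2.6 (Carleman estimate and unique continuation).** *Let $l>0$.*

*(i) Let $\tau\ge\mu\ge1$, $s(x)=\tau e^{\mu(l-x)}$ and $\varphi=s/\mu$. Every $h\in W(0,l)$ whose traces vanish at both ends satisfies*
$$\int_0^le^{2\varphi}\Big(\mu^{2/3}|h|_0^2+\frac\mu s|h|_1^2\Big)dx\le32\int_0^le^{2\varphi}\,|v\partial_xh+Lh|_{-1}^2\,dx.\tag{2.8}$$

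*(ii) Let $h\in W(0,l)$ satisfy $h(0,\cdot)=0$ on $\mathbb R$ and, for some constant $B$,*
$$|v\partial_xh+Lh|_{-1}\le B\Big(|h(x)|_0+\int_0^x|h(x')|_1\,dx'\Big)\quad\text{for a.e. }x.\tag{2.9}$$
*Then $h=0$.*

We add some comments.

- The uncontrolled state need not be stable. For $f^*=M$ and $E_0=-\beta(x-\frac12)$, system (2.6) with $u=0$ is $\partial_t\sigma=\partial_x^2\sigma+\beta\sigma$ with Dirichlet conditions. It is unstable for $\beta>\pi^2$.
- The profiles in (2.2) are bounded by $M$. If $f^*(0,v)\ge cM$ for $v>0$ and some $c>0$, the inflow at $x=0$ therefore stays nonnegative for small perturbations. The inflow (2.7) is nonnegative if $f^*$ is.
- Which controller of the list is used depends on $(\epsilon,E_0,f^*)$. The list and the constants come from a compactness argument and are not explicit.
- Our norm contains no $x$-derivative, unlike that of [16]. We make no claim about static feedback matrices or about large time-dependent fields.

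## 3. Proof of the main results.

### 3.1. Outline of the proof.

Section 3.2 proves Theorem 2.6. Sections 3.3 and 3.4 put the closed loop in a form that includes $\epsilon=0$ and is stable under weak convergence of the coefficients. Section 3.5 constructs a controller for each fixed value of $(\epsilon,E^*,h^*)$, using unique continuation. Section 3.6 shows that this controller also works for the nonlinear system at nearby parameters, and concludes by compactness. Section 3.7 treats large data.

### 3.2. The Carleman estimate.

Conjugation by $e^\varphi$ replaces $L$ by $L+sv$, which is not coercive. The next lemma shows that its approximate null vectors have little mass in low Hermite modes. The proof is a truncated form of the commutator identity $[\partial_v,sv]=s$.

**Lemma 3.1.** *Let $N$ be an integer with $1\le N\le s$. For $w\in V$,*
$$|w|_0^2\le\frac7N|w|_1^2+\frac{2N^2}{s^2}|(L+sv)w|_{-1}^2 .$$

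*Proof.* We may assume that $w$ is real. Put $d=(L+sv)w$ and $w_{-1}=0$, so that
$$d_n=(n+1)w_n+s\big(\sqrt{n+1}\,w_{n+1}+\sqrt n\,w_{n-1}\big).$$
Let $q_n=\sqrt{n+1}\,w_{n+1}-\sqrt n\,w_{n-1}$ and $c_n=\sqrt{n+1}\,w_nw_{n+1}$. Then
$$d_nq_n=(n+1)(c_n-c_{n-1})+s\big((n+1)w_{n+1}^2-nw_{n-1}^2\big).$$
Summing over $0\le n\le k$ gives
$$s\sum_{n<k}w_n^2=s\big(kw_k^2+(k+1)w_{k+1}^2\big)+(k+1)c_k-\sum_{n<k}c_n-\sum_{n\le k}d_nq_n.\tag{3.1}$$
By averaging, some $k\in\{N,\dots,2N-1\}$ satisfies $(k+1)(w_k^2+w_{k+1}^2)\le2|w|_1^2/N$. For this $k$,
$$(k+1)|c_k|\le\sqrt2\,|w|_1^2,\qquad\sum_n|c_n|\le|w|_1^2,\qquad\sum_{n\le k}|d_nq_n|\le2\sqrt{2N}\,|d|_{-1}|w|_1 .$$
Also $\sum_{n\ge k}w_n^2\le|w|_1^2/N$. Since $s\ge N$, identity (3.1) yields
$$|w|_0^2\le\frac6N|w|_1^2+\frac{2\sqrt{2N}}s|d|_{-1}|w|_1 .$$
Young's inequality finishes the proof. ∎

*Proof of Theorem 2.6.* (i) It suffices to treat real $h$. Put $w=e^\varphi h$. Since $\varphi'=-s$,
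$$e^\varphi(v\partial_xh+Lh)=v\partial_xw+(L+sv)w.$$
The scalar product of $V'$ is $(\cdot,L^{-1}\cdot)$. In the squared $V'$-norm of the right-hand side, the cross term is therefore
$$2(v\partial_xw,w)+s\,\partial_x|vw|_{-1}^2 .$$
The first summand integrates to zero by (1.1). The function $vw\in H^1(0,l;V')$ vanishes at both ends, and $s'=-\mu s$. An integration by parts gives
$$\int_0^le^{2\varphi}|v\partial_xh+Lh|_{-1}^2dx\ge\int_0^lD\,dx,\qquad D:=|(L+sv)w|_{-1}^2+\mu s|vw|_{-1}^2 .$$
From $|w|_1=|Lw|_{-1}\le|(L+sv)w|_{-1}+s|vw|_{-1}$ and $s\ge\mu$ we obtain $\frac\mu s|w|_1^2\le2D$. Now apply Lemma 3.1 with $N=\lfloor s\mu^{-1/3}\rfloor\ge\frac12s\mu^{-1/3}$:
$$\mu^{2/3}|w|_0^2\le14\frac\mu s|w|_1^2+2|(L+sv)w|_{-1}^2\le30D.$$
Adding the two bounds proves (2.8).

(ii) Let $0<x_0<x_1<l$. Multiply $h$ by a cutoff that equals one on $[0,x_1]$ and vanishes near $l$, and apply (2.8). Since $\varphi(x)-\varphi(x')\le-\tau(x-x')$ for $x'<x$, Young's convolution inequality gives
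$$\int_0^{x_1}e^{2\varphi}\Big(\int_0^x|h|_1\Big)^2dx\le\tau^{-2}\int_0^{x_1}e^{2\varphi}|h|_1^2\,dx .$$
Hence, with $C_h$ independent of $\tau$,
$$\int_0^{x_1}e^{2\varphi}\Big[(\mu^{2/3}-64B^2)|h|_0^2+\Big(\frac{\mu e^{-\mu l}}\tau-\frac{64B^2}{\tau^2}\Big)|h|_1^2\Big]dx\le C_he^{2\varphi(x_1)}.$$
Fix $\mu$ with $\mu^{2/3}\ge64B^2+1$. For large $\tau$ the second coefficient is nonnegative, so $\int_0^{x_0}|h|_0^2\le C_he^{-2\tau(x_1-x_0)}$. Let $\tau\to\infty$ and then $x_0\to l$. ∎

### 3.3. Energy estimates and the limiting equation.

For $g^0\in L^2(\Omega)$ and $F_0,F_1\in L^2((0,T)\times\Omega)$ consider
$$\partial_tg+P_\epsilon g=F:=F_0+\frac1\epsilon a^*F_1,\qquad g|_{\Gamma_-}=0,\qquad g(0)=g^0.\tag{3.2}$$
Every $F\in L^2(0,T;\mathcal V')$ can be written in this form.

**Lemma 3.2.** *There is a unique $g\in L^2(0,T;\mathcal V)$, with outgoing data in $L^2((0,T)\times\Gamma_+,|v|\,dv\,dt)$, such that for all $\psi\in W$*
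$$\frac d{dt}\langle g,\psi\rangle+\langle g,P_\epsilon^\dagger\psi\rangle+\frac1\epsilon\int_{\Gamma_+}|v|g\psi\,dv=\langle F,\psi\rangle,\qquad\langle g,\psi\rangle|_{t=0}=\langle g^0,\psi\rangle.\tag{3.3}$$
*It belongs to $C([0,T];L^2(\Omega))$. For real data and every smooth real $\rho(t,x)$,*
$$\frac12\frac d{dt}\|\rho g\|^2+\frac{\|\rho ag\|^2}{\epsilon^2}+\frac{|\rho g|_+^2}{2\epsilon}=\langle F,\rho^2g\rangle+\Big\langle\Big(\partial_t\rho+\frac v\epsilon\partial_x\rho\Big)g,\rho g\Big\rangle.\tag{3.4}$$
*In particular, with $C_T$ independent of $\epsilon$ and bounded for bounded $T$,*
$$\sup_t\|g\|^2+\int_0^T\Big(\|j_g\|^2+\frac{\|ag\|^2}{\epsilon^2}+\frac{|g|_+^2}\epsilon\Big)dt\le C_T\Big(\|g^0\|^2+\int_0^T(\|F_0\|^2+\|F_1\|^2)\,dt\Big).\tag{3.5}$$

*Proof.* Let $\kappa\ge1$. If $\psi\in W$ vanishes on $\Gamma_+$, then (1.1) gives
$$\langle(\kappa+P_\epsilon^\dagger)\psi,\psi\rangle\ge\kappa\|\psi\|^2+\epsilon^{-2}\|a\psi\|^2.\tag{3.6}$$
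For $\phi\in L^2(\Omega)$, the Hahn–Banach theorem thus provides $g\in\mathcal V$ with $\langle g,(\kappa+P_\epsilon^\dagger)\psi\rangle=\langle\phi,\psi\rangle$ for all such $\psi$. It follows that $(\kappa+P_\epsilon)g=\phi$ and $g\in W$, and (1.1) shows $g|_{\Gamma_-}=0$. Hence $P_\epsilon$ is maximal accretive on the domain $\{g\in W:\ g|_{\Gamma_-}=0,\ P_\epsilon g\in L^2\}$. By the reflection $v\mapsto-v$, so is $P_\epsilon^\dagger$ with zero data on $\Gamma_+$.

For regular data, the Hille–Yosida theorem gives a classical solution. It satisfies (3.3) and (3.4) by (1.1). Taking $\rho=1$ and using $\|j_g\|\le\epsilon^{-1}\|ag\|$ gives (3.5). General data follow by density.

For uniqueness, let the data vanish. Test (3.3) with $\psi=(1+P_\epsilon^\dagger)^{-1}\phi$ for arbitrary $\phi\in L^2(\Omega)$. Then $\tilde g=(1+P_\epsilon)^{-1}g$ lies in $H^1(0,T;L^2)$ and solves $\partial_t\tilde g+P_\epsilon\tilde g=0$ with $\tilde g(0)=0$. Accretivity gives $\tilde g=0$. ∎

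For $\epsilon=0$ we *define* the solution of (3.2) and its current by $g=\sigma\eta_0$ and $j_g=j$, where $\sigma\in C([0,T];L^2)\cap L^2(0,T;H_0^1)$ solves
$$\partial_t\sigma+\partial_xj=(F_0,\eta_0),\qquad j=(F_1,\eta_0)-\partial_x\sigma,\qquad\sigma(0)=\sigma_{g^0}.\tag{3.7}$$
The bounds on $g$ and $j_g$ in (3.5) then remain valid.

**Lemma 3.3.** *Let $\epsilon_k\to\epsilon$ in $[0,1]$, and let $(g^0_k,F_{0,k},F_{1,k})$ converge weakly in $L^2$ to $(g^0,F_0,F_1)$. Then the solutions of (3.2) satisfy $g_k\to g$ strongly in $L^2((0,T)\times\Omega)$, and $j_{g_k}\rightharpoonup j_g$ weakly in $L^2$.*

*Proof.* For $\epsilon_k\equiv0$ this is the Aubin–Lions lemma, so let $\epsilon_k>0$. By uniqueness it suffices to prove relative compactness and to identify the limits. Constants below are independent of $k$.

*Case $\epsilon>0$.* Weak limits satisfy (3.3), so only compactness is needed. We use a velocity averaging argument in the spirit of [14]. For each $\theta>0$ there is $C_\theta$ such that
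$$|w|_0\le\theta|w|_1+C_\theta|(c_1+c_2v)w|_{-1}\qquad\text{for }w\in V,\ c_1^2+c_2^2=1.\tag{3.8}$$
Otherwise, compactness of $V\subset L^2$ would produce $w\ne0$ with $(c_1+c_2v)w=0$.

Extend $g_k$ by zero to $(t,x)\in\mathbb R^2$, and set $S_k=(\partial_t+\epsilon_k^{-1}v\partial_x)g_k$. By (3.3) and (3.5), $S_k$ is the sum of a term bounded in $L^2(\mathbb R^2;V')$ and four terms carried by the lines $t=0,T$ and $x=0,1$. The densities of the latter are bounded in $L^2(\mathbb R;V')$.

Take the Fourier transform in $(t,x)$, with variable $\omega\in\mathbb R^2$. The integral of $|\omega|^{-2}\mathbf 1_{|\omega|>N}$ along any line parallel to an axis is at most $2\pi/N$. Thus (3.8) gives, for $N\ge1$,
$$\int_{|\omega|>N}|\hat g_k|_0^2\,d\omega\le C\theta^2+2C_\theta^2\int_{|\omega|>N}\frac{|\hat S_k|_{-1}^2}{|\omega|^2}d\omega\le C\theta^2+\frac{CC_\theta^2}N .$$
So each Hermite coefficient of $g_k$ is relatively compact in $L^2$. The Hermite tails are uniformly small by (3.5).

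*Case $\epsilon=0$.* Write $\sigma$ and $j$ for the density and current of $g_k$, and put $\Theta=(g_k,v\eta_1)=\sigma+\sqrt2(g_k,\eta_2)$. By (3.5), $g_k-\sigma\eta_0$ and $\Theta-\sigma$ are $O(\epsilon_k)$ in $L^2$. Moreover $\sup_t\epsilon_k\|j\|\le C$.

Test (3.3) with $\phi\eta_0$ for $\phi\in H_0^1(0,1)$, and with $\epsilon_k\vartheta\eta_1$ for $\vartheta\in H^1(0,1)$:
$$\begin{aligned}\frac d{dt}\langle\sigma,\phi\rangle&=\langle j,\phi'\rangle+\langle(F_{0,k},\eta_0),\phi\rangle,\\ \epsilon_k^2\frac d{dt}\langle j,\vartheta\rangle-\langle\Theta,\vartheta'\rangle&=\big\langle(F_{1,k},\eta_0)+\epsilon_k(F_{0,k},\eta_1)-j,\vartheta\big\rangle-\int_{\Gamma_+}|v|g_k\vartheta\eta_1\,dv.\end{aligned}\tag{3.9}$$
The last term is bounded by $C|g_k|_+\|\vartheta\|_{L^\infty}$, and $|g_k|_+=O(\sqrt{\epsilon_k})$ in $L^2(0,T)$. Hence weak limits satisfy (3.7). The Dirichlet conditions follow because $\vartheta$ is arbitrary at the endpoints.

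Let $\sigma^n,\Theta^n$ be the coefficients of $\sigma,\Theta$ against $\sqrt2\sin n\pi x$, and $j^n$ those of $j$ against $\sqrt2\cos n\pi x$. Then (3.9) reads
$$\dot\sigma^n=n\pi j^n+A^n,\qquad\epsilon_k^2\frac d{dt}j^n+n\pi\Theta^n=B^n+D^n,$$
where $\int_0^T\sum_n(|A^n|^2+|B^n|^2)\le C$ and $\int_0^T\sup_n|D^n|^2\le C\epsilon_k$. Therefore
$$\sigma^n\Theta^n=\frac{\sigma^n(B^n+D^n)}{n\pi}-\frac{\epsilon_k^2}{n\pi}\frac d{dt}(\sigma^nj^n)+\epsilon_k^2j^n\Big(j^n+\frac{A^n}{n\pi}\Big).$$
Sum over $n>N$, integrate in time and use $\Theta-\sigma=O(\epsilon_k)$. This gives
$$\int_0^T\sum_{n>N}|\sigma^n|^2dt\le\frac CN+C\sqrt{\epsilon_k}.$$
Each $\sigma^n$ is bounded in $H^1(0,T)$, so relative compactness follows. ∎

### 3.4. The closed loop.

Equation (2.5) depends only on $p=(\epsilon,E^*,h^*)$, and it makes sense whether or not $p$ comes from a steady state. Let
$$\mathcal P=\big\{p:\ 0\le\epsilon\le1,\ \ \|E^*\|_{L^\infty}\le(1+|\beta|)R,\ \ |h^*(x)|_0\le R\text{ a.e.}\big\}.$$
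With the weak $L^2$ topology on $E^*$ and $h^*$, this set is compact and metrizable.

Put $\ell_i=(1-x)b_i$ and $\ell u=\sum_{i=1}^mu_i\ell_i$, and write $h=g+\ell u$. Since $P_\epsilon\ell_1=-\epsilon^{-1}a^*\eta_0$, equation (2.5) with its boundary conditions becomes (3.2) with
$$F_0=-\ell\dot u-\sum_{i=2}^mu_iP_\epsilon\ell_i,\qquad F_1=u_1\eta_0-Q.\tag{3.10}$$
By a solution we mean a state, continuous in time, for which this holds in the sense of Lemma 3.2 and (2.4) holds almost everywhere. By (3.3) and (1.1),
$$\frac d{dt}\langle h,\psi\rangle+\langle h,P_\epsilon^\dagger\psi\rangle+\frac1\epsilon\langle Q,a\psi\rangle+\frac1\epsilon\Big[\int_{\mathbb R}vh\psi\,dv\Big]_{x=0}^{x=1}=0,\qquad\psi\in W.\tag{3.11}$$

The choice $\psi=\ell_i$ expresses the measurements by interior quantities. We get $y=\frac d{dt}c(h)+r$, where $c_0=0$, $r_0=y_0$ and
$$c_i(h)=\langle h,\ell_i\rangle,\qquad r_i=\langle h,P_\epsilon^\dagger\ell_i\rangle+\epsilon^{-1}\langle Q,a\ell_i\rangle\qquad(i\ge1).$$
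With $\zeta=z-K_4c(h)$, the controller equations become
$$\dot u=K_1z,\qquad\dot\zeta=K_2u+K_3z+K_4r.\tag{3.12}$$

If $m=1$, then $r_1=\int_0^1j_g\,dx$, and $\epsilon$ no longer appears explicitly in (3.10) or (3.12). For $m=1$ we use the same equations, together with (3.7), to define the closed loop at $\epsilon=0$ on states with $h=\sigma\eta_0$. Its linearization is the weak form of (2.4), (2.6).

**Lemma 3.4.** *Fix a controller and $\epsilon_1>0$; if $m=1$, we also allow $\epsilon_1=0$. There is $C_1$ such that for $p\in\mathcal P$ with $\epsilon\ge\epsilon_1$ and $\|\widetilde E\|_{L^\infty}\le1$, the solution exists and is unique as long as $\|X\|\le1$. During that time*
$$\|X(t)\|\le C_1e^{C_1(t-t')}\|X(t')\|,\qquad t\ge t'.\tag{3.13}$$
*The linearized closed loop defines a strongly continuous semigroup $S_p(t)$, which is compact for $t>0$.*

*Proof.* Given $(g,u,\zeta)$ continuous on $[0,t_0]$, compute $F_0,F_1$ from (3.10) with $\dot u=K_1z$, and solve (3.2). Then integrate (3.12), using the new current in $r_1$ if $m=1$.

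We have $\|eh\|\le\|e\|_{L^\infty}\|h\|$ and $\|e\|_{L^\infty}\le|u_0|+|\beta|\|h\|$. By (3.5), the map just described therefore has Lipschitz constant $O(\sqrt{t_0})$ on bounded sets, uniformly in $p$. It sends zero to an element of norm at most $C\|X(0)\|$. For small uniform $t_0$ it is a contraction of the ball of radius $2C\|X(0)\|$. Iteration gives (3.13).

For the linearized system no size restriction is needed. By Lemma 3.3 and (3.12), a sequence of its solutions with bounded initial states has a subsequence that converges in $L^2$ in time. By (3.13), differences of solutions satisfy $\|X(t)\|\le C_t\int_0^t\|X\|$. Hence $S_p(t)$ is compact. ∎

### 3.5. Construction of the feedback.

The next lemma is a known form of compensator design; see [17, 22]. We include a short proof.

**Lemma 3.5.** *Let $\mathcal A$ generate a strongly continuous semigroup on a real Hilbert space, compact for $t>0$. Let $\mathcal B$ and $\mathcal C$ be bounded input and output operators with finite-dimensional input and output spaces. Suppose that for eigenvalues with $\operatorname{Re}\lambda\ge-\alpha$, no eigenvector of $\mathcal A$ lies in $\ker\mathcal C$ and no eigenvector of $\mathcal A^*$ lies in $\ker\mathcal B^*$. Then there are real matrices $D_1,D_2,D_3$ such that the semigroup of*
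$$\dot X=\mathcal AX+\mathcal Bw,\qquad\dot{\hat z}=D_1\hat z+D_2\mathcal CX,\qquad w=D_3\hat z$$
*has norm $O(e^{-\alpha t})$.*

*Proof.* After a shift, $\alpha=0$. Decompose $X=X_u+X_s$ into the finite-dimensional spectral part with $\operatorname{Re}\lambda\ge0$ and the exponentially stable part. By the finite-dimensional Hautus test there are $H,G$ such that $\mathcal A_u+\mathcal B_uH$ and $\mathcal A_u-G\mathcal C_u$ are Hurwitz.

The functions $e^{-nt}$, $n\ge1$, span a dense subspace of $L^1(0,\infty)$. Given $\theta>0$, we can therefore find matrices $A_r,B_r,C_r$, with $A_r$ Hurwitz, such that
$$\int_0^\infty|\mathcal Ce^{t\mathcal A_s}\mathcal B_s-C_re^{tA_r}B_r|\,dt\le\theta.$$
Take $\hat z=(\hat x,x_r)$, $w=H\hat x$ and
$$\dot{\hat x}=\mathcal A_u\hat x+\mathcal B_uw+G(\mathcal CX-\mathcal C_u\hat x-C_rx_r),\qquad\dot x_r=A_rx_r+B_rw.$$

Consider an eigenvector of the coupled system with $\operatorname{Re}\lambda\ge0$. Then $d=\mathcal CX_s-C_rx_r$ satisfies $|d|\le\theta|w|$. With $\tilde x=X_u-\hat x$ we have
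$$(\lambda-\mathcal A_u+G\mathcal C_u)\tilde x=-Gd,\qquad(\lambda-\mathcal A_u-\mathcal B_uH)\hat x=G(\mathcal C_u\tilde x+d).$$
Hence $|\tilde x|+|\hat x|+|w|\le C|d|$, with $C$ independent of $\theta$ and $\lambda$. If $C\theta<1$, then $w=d=0$ and the eigenvector vanishes.

Bounded perturbations preserve compactness of a semigroup for $t>0$ [20, Chapter 3, Proposition 1.4]. For such semigroups, the absence of eigenvalues with $\operatorname{Re}\lambda\ge0$ implies exponential stability. ∎

**Proposition 3.6.** *For every $p\in\mathcal P$ and $\alpha>0$ there is a controller, with $m=1$ if $\epsilon=0$, such that $\|S_p(t)\|\le C_pe^{-\alpha t}$.*

*Proof.* The linearized equation with $u=0$ defines a semigroup on $h$ which is compact for $t>0$ and independent of $m$. Its generator has finitely many eigenvalues with $\operatorname{Re}\lambda\ge-\alpha$. Let $\mathcal N_\lambda$ be their eigenspaces, and $\mathcal N_\lambda^\dagger$ those of the transpose. All are finite-dimensional. In Steps 1 and 2 we assume $\epsilon>0$.

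*Step 1: the measurements detect every eigenfunction.* Let $h\in\mathcal N_\lambda$. By (3.11) and (1.1), $h\in W$, $h|_{\Gamma_-}=0$ and
$$\epsilon v\partial_xh+Lh=(1-\epsilon^2\lambda)h-\epsilon a^*(E^*h+eh^*).$$
Suppose that $y_i=0$ for all $i$. The density of the $b_i$ gives $h(0,\cdot)=0$ on all of $\mathbb R$. Moreover $e(x)=\beta\int_0^x\sigma_h$, since $y_0=0$ or $\beta=0$. Thus (2.9) holds in the variable $x/\epsilon$, and Theorem 2.6 gives $h=0$.

*Step 2: the controls reach every eigenfunction.* Define a bounded operator $Z:\mathcal V\to L^2(\Omega)$ and functionals $\Lambda_i$ by
$$Z\psi=\frac1\epsilon\Big(E^*a\psi+\beta\,\mathcal E^\dagger[(h^*,a\psi)]\,\eta_0\Big),$$
$$\Lambda_0\psi=-\frac1\epsilon\langle h^*,a\psi\rangle,\qquad\Lambda_i\psi=\frac1\epsilon\int_0^\infty vb_i\psi(0,v)\,dv\quad(i\ge1).$$
For $\psi\in W$ vanishing on $\Gamma_+$, the linearized form of (3.11) is
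$$\frac d{dt}\langle h,\psi\rangle=-\langle h,(P_\epsilon^\dagger+Z)\psi\rangle+\sum_iu_i\Lambda_i\psi.\tag{3.14}$$

Let $\psi\in\mathcal N_\lambda^\dagger$. We first check its regularity. By (3.6), the operator $(\kappa+P_\epsilon^\dagger)^{-1}:L^2\to\mathcal V$ has norm at most $\kappa^{-1/2}$. For large $\kappa$, a Neumann series gives $\tilde\psi\in W$, vanishing on $\Gamma_+$, with $(\kappa+P_\epsilon^\dagger+Z)\tilde\psi=\psi$. Insert $\tilde\psi$ in (3.14) with $u=0$, multiply by $e^{-\kappa t}$ and integrate over $t>0$. Since $\langle h(t),\psi\rangle=e^{\lambda t}\langle h(0),\psi\rangle$ and $h(0)$ is arbitrary, we find $\psi=(\kappa-\lambda)\tilde\psi$. Hence
$$\psi\in W,\qquad\psi|_{\Gamma_+}=0,\qquad(\lambda+P_\epsilon^\dagger+Z)\psi=0,$$
and (3.14) becomes
$$\frac d{dt}\langle h,\psi\rangle=\lambda\langle h,\psi\rangle+\sum_iu_i\Lambda_i\psi.\tag{3.15}$$

Suppose that $\Lambda_i\psi=0$ for all $i$. Then $\psi(0,\cdot)=0$ on $\mathbb R$. If $\beta\ne0$, then $\Lambda_0\psi=0$ and (1.2) give
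$$\big|\mathcal E^\dagger[(h^*,a\psi)](x)\big|=\Big|\int_0^x(h^*,a\psi)\Big|\le R\int_0^x|\psi|_1 .$$
Also $|a\psi|_{-1}\le|\psi|_0$. So $\psi(\epsilon x,-v)$ satisfies (2.9), and $\psi=0$.

Since finitely many finite-dimensional spaces are involved, there is $m$ such that the conditions with $i\le m$ already force $h=0$ in Step 1 and $\psi=0$ in Step 2. We fix this $m$.

*Step 3: the case $\epsilon=0$.* Here $m=1$ suffices. An eigenfunction $\sigma\in H_0^1$ satisfies
$$\sigma'=-j-E^*\sigma-e\sigma^*,\qquad j'=-\lambda\sigma,\qquad e'=\beta\sigma.$$
If $y=0$, then $\sigma$, $j$ and $e$ vanish at $x=0$, hence everywhere.

By the variational theory of parabolic equations, an eigenfunction of the transpose lies in $H^2\cap H_0^1$ and solves
$$\psi''=\lambda\psi+E^*\psi'+\beta\mathcal E^\dagger[\sigma^*\psi'].$$
Integration by parts in (2.6) gives (3.15) with $\Lambda_1\psi=\psi'(0)$ and $\Lambda_0\psi=-\int_0^1\sigma^*\psi'$. If these vanish, then $(\psi,\psi',\int_0^x\sigma^*\psi')$ solves a linear differential system with bounded coefficients and zero initial value. So $\psi=0$.

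*Step 4: the controller.* Couple the linearized equation to
$$\dot u=w,\qquad\dot q=-(\alpha+1)q+y.$$
For $w=0$ this has the form (2.4). By Lemma 3.4 it defines a semigroup on $(h,u,q)$ that is compact for $t>0$; call its generator $\mathcal A$. In the variables $(g,u,\zeta)$ the input is the source term $(-\ell w,w,0)$. In the variables $(h,u,q)$ it thus enters through the bounded operator $\mathcal Bw=(0,w,0)$. Put $\mathcal C(h,u,q)=(u,q)$, and let $\operatorname{Re}\lambda\ge-\alpha$.

An eigenvector in $\ker\mathcal C$ has $u=q=0$. Then $y=0$ and $h\in\mathcal N_\lambda$, so $h=0$.

An eigenvector of the transpose in $\ker\mathcal B^*$ is a functional $\langle h,\psi\rangle+\varpi\cdot q$ that evolves like $e^{\lambda t}$ along every solution with $w=0$. Solutions with $h=0$ and $u=0$ show that $\varpi=0$. Solutions with $u=0$ then show that $\psi\in\mathcal N_\lambda^\dagger$. Solutions with arbitrary constant $u$, together with (3.15), give $\Lambda_i\psi=0$ for $i\le m$. Hence $\psi=0$.

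Lemma 3.5 therefore applies. With $z=(q,\hat z)$, the resulting system has the form (2.4). ∎

### 3.6. Uniformity in the Knudsen number.

**Proposition 3.7.** *Let $p\in\mathcal P$ and $\alpha>\gamma>0$. Consider a controller, with $m=1$ if $\epsilon=0$, such that $\|S_p(t)\|\le C_pe^{-\alpha t}$. There are an open neighbourhood $\mathcal U$ of $p$ in $\mathcal P$ and $C,\delta>0$ with the following property. For parameters in $\mathcal U$, $\|\widetilde E\|_{L^\infty}\le\delta$ and $\|X(0)\|\le\delta$, the nonlinear closed loop has a global solution with $\|X(t)\|\le Ce^{-\gamma t}\|X(0)\|$.*

*Proof.* Lemma 3.4 applies near $p$, with $\epsilon_1=\epsilon/2$. Choose $T\ge1$ such that
$$C_1e^{C_1}C_pe^{-\alpha(T-1)}<e^{-\gamma T}.\tag{3.16}$$
For small $\delta$, solutions exist on $[0,T]$ and satisfy (3.13). It suffices to find $\mathcal U$ and $\delta$ such that $\|X(T)\|\le e^{-\gamma T}\|X(0)\|$, since this inequality can be iterated.

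Suppose there are none. Then there are $p_k\to p$, $\widetilde E_k\to0$ in $L^\infty$, and solutions $X_k$ with
$$0<\nu_k:=\|X_k(0)\|\to0,\qquad\|X_k(T)\|>e^{-\gamma T}\nu_k.$$
The functions $Y_k=X_k/\nu_k=(h_k,u_k,z_k)$ are uniformly bounded on $[0,T]$. They solve (3.2), (3.10), (3.12) with
$$Q_k=E_k^*h_k+e_kh_k^*+(\nu_ke_k+\widetilde E_k)h_k.$$
The sources are bounded in $L^2$, and $u_k,\zeta_k$ are bounded in $H^1(0,T)$ by (3.5). Pass to a subsequence along which the sources and initial states converge weakly and $u_k,\zeta_k$ converge uniformly.

By Lemma 3.3, $Y_k$ converges strongly, in $L^2$ in time, to some $Y=(h,u,z)$, and the currents converge weakly. In particular $e_k\to e$ in $L^2(0,T;L^\infty)$. The first two products in $Q_k$ each have a strongly convergent factor, and the last term tends to zero. Hence $Q_k\rightharpoonup E^*h+eh^*$. We can thus pass to the limit in (3.10) and (3.12), and obtain $Y(t)=S_p(t)Y^0$.

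Here $Y^0$ is the weak limit of $Y_k(0)$, with $h$ replaced by its orthogonal projection $\sigma_h\eta_0$ if $\epsilon=0$. This projection does not change $c_1(h)$, so $\|Y^0\|\le1$. Finally, (3.13) gives
$$e^{-\gamma T}\le\limsup_k\|Y_k(T)\|\le C_1e^{C_1}\int_{T-1}^T\|Y(t)\|\,dt\le C_1e^{C_1}C_pe^{-\alpha(T-1)}.$$
This contradicts (3.16). ∎

*Proof of Theorem 2.3.* Apply Propositions 3.6 and 3.7 with $\alpha=2\gamma$ at every $p\in\mathcal P$. Finitely many of the neighbourhoods of points with $\epsilon=0$ cover the compact set $\mathcal P\cap\{\epsilon=0\}$, and their controllers have $m=1$. The complement of their union is compact and contains no point with $\epsilon=0$. It therefore lies in $\{\epsilon>\epsilon_0\}$ for some $\epsilon_0>0$. Cover it by finitely many further neighbourhoods, and take the largest $C$ and the smallest $\delta$.

This proves the main assertion and items 2 and 3. If $\beta=0$, then $e=0$ and the closed loop is linear, which gives item 1. ∎

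*Proof of Theorem 2.4.* Apply the two propositions at $p=(0,E^*,h^*)$. The parameters $(\epsilon,E^*_\epsilon,h^*_\epsilon)$ belong to $\mathcal U$ for small $\epsilon$. ∎

### 3.7. Large initial data.

*Proof of Theorem 2.5.* The voltage sweeps the initial particles out of the interval while a copy of $f^*$ is carried in.

Choose $\chi$ equal to one outside a set of measure at most $\delta^2/(4R^2)$. Then $\|(1-\chi)h^*\|\le\delta/2$. Pairing the stationary equation $P_\epsilon h^*+\epsilon^{-1}E^*a^*h^*=0$ with $(\chi')^2h^*$ and using $(vh^*,h^*)=2(ah^*,h^*)$ gives
$$\epsilon^{-1}\|\chi'ah^*\|\le\|(2\chi''-\chi'E^*)h^*\|.\tag{3.17}$$

Let $T$ be chosen later, and let $\xi$ increase smoothly from $0$ to $2$, being constant near $t=0$ and $t=T$. Put
$$b=\epsilon\xi',\qquad a_b=a-\tfrac b2,\qquad a_b^*=a^*-\tfrac b2,\qquad f=\sqrt{M(v-b)}\,H.$$
With $u_0$ from (2.7), equation (2.1) becomes
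$$\mathcal DH+\frac1\epsilon\widehat Ea_b^*H=0,\qquad\mathcal D=\partial_t+b'\partial_v+\frac v\epsilon\partial_x+\frac{a_b^*a_b}{\epsilon^2},\qquad\widehat E=E_0+\beta\mathcal E\Big[\int f\,dv\Big].$$
The large field $u_0$ has disappeared, and $\|\widehat E\|_{L^\infty}\le R+|\beta|\|H\|$.

For a function $w(x,v)$ write $w^\sharp=w(x+2-\xi,v-b)$. Then $\mathcal Dw^\sharp=(P_\epsilon w)^\sharp$. The function $(\chi h^*)^\sharp$ vanishes at $t=0$ and at $x=1$, and it equals $\chi h^*$ at $t=T$. Hence (2.7) says that $g=H-(\chi h^*)^\sharp$ has zero inflow. Moreover $g(0)=f(0)/\sqrt M$ and
$$\mathcal Dg=G_0+\frac1\epsilon a_b^*G_1,\qquad G_0=-\frac1\epsilon(\chi'ah^*)^\sharp,\qquad G_1=\big((\chi E^*-\chi')h^*\big)^\sharp-\widehat EH.$$

The operator $\mathcal D-\partial_t-P_\epsilon$ is a linear combination of $1,a,a^*$, so it is bounded from $L^2(\Omega)$ to $\mathcal V'$. Lemma 3.2 and the contraction argument of Lemma 3.4 give a unique solution $g$, which exists as long as $\|g\|$ stays bounded.

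Fix a smooth $\rho_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Let $\rho=1$ or $\rho=\rho_0(x-\xi(t))$. In both cases
$$\partial_t\rho+\frac v\epsilon\partial_x\rho=\frac{\partial_x\rho}\epsilon(a_b+a_b^*).$$
Since $\langle\partial_vg,\rho^2g\rangle=0$, identity (3.4) yields
$$\frac12\frac d{dt}\|\rho g\|^2+\frac{\|\rho a_bg\|^2}{\epsilon^2}\le\langle G_0,\rho^2g\rangle+\frac1\epsilon\langle\rho G_1+2g\,\partial_x\rho,\ \rho a_bg\rangle.$$
By (3.17) and Young's inequality,
$$\frac d{dt}\|\rho g\|^2\le C_2\qquad\text{as long as }\|g\|\le R_0+1.$$
The constant $C_2$ depends on $\beta,R,R_0,\chi$, but not on $\epsilon$, $\xi$ or $T$.

Choose $T\le T_0$ with $C_2T\le\min\{1,\delta^2/4\}$. The weight $\rho=1$ gives $\|g\|^2\le R_0^2+1$, so the solution exists on $[0,T]$. The second weight vanishes on $(0,1)$ at $t=0$ and equals one there at $t=T$. It gives $\|g(T)\|\le\delta/2$. Since $b(T)=0$,
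$$\|(f(T)-f^*)/\sqrt M\|\le\|g(T)\|+\|(1-\chi)h^*\|\le\delta.$$
Theorem 2.3 now applies from time $T$. ∎

## 4. Conclusion.

On an interval with a bounded time-independent field, a finite-dimensional feedback at one wall stabilizes every admissible steady state of the VFP equation at any prescribed rate, uniformly in the Knudsen number. With Poisson coupling the feedback also uses the voltage and the wall field, and the result is local unless it is preceded by the open-loop phase. The Carleman estimate uses both the single space dimension and the stationarity of the eigenvalue problem. It does not cover higher dimensions or large time-dependent fields.
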